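# When Does Diffusion Save Labels? A Phase Transition for Source Sets in the Non-progressive Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many labels are needed to activate a network under non-progressive diffusion, where a sample is active when a fraction β of its neighbors were active one round earlier. The MinSS algorithm of Yang, Tang, Xu and Xing returns source sets that finish in one round. We ask whether further rounds save labels in the worst case.

The answer changes at β = 1/2. On networks with n samples and minimum degree δ, one round can require βn + Ω(n/√δ) labels, for every β. For β < 1/2, we give a polynomial-time algorithm, TwoSS, that activates every such network in two rounds with βn + O(n log²δ/δ) labels. Up to the logarithm, no number of rounds does better. For β > 1/2, some networks need βn + Ω(n/√δ) labels however long the diffusion runs, even to keep one sample active.

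At β = 1/2, TwoSS needs n/2 + nδ^(−3/5+o(1)) labels. This beats the tight one-round bound of Füredi, Mubayi and Matoušek.

**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Active learning, Non-progressive model, Minimum source set, Discrepancy

## 1. INTRODUCTION

Labels are expensive, and in networked data a label also informs the samples around it. Yang et al. [18] model this effect by non-progressive diffusion, in which a sample may lose its active status as well as gain it. They reduce active learning to the Minimum Source Set problem: label as few samples as possible so that the targets eventually stay active.

The problem allows unlimited time, but their algorithm MinSS does not use it. Its correctness proof shows that all targets are active after the first round. It is therefore natural to ask what the later rounds are worth.

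If each sample needs a fraction β of its neighbors, a complete bipartite network already requires βn labels. The quantity at stake is the excess over βn.

*Definition 1.* **Label Overhead.** Let $\mathrm{OPT}_\tau$ be the least number of labels that activates all $n$ samples by round $\tau$, and let $\mathrm{OPT}_\infty=\min_\tau \mathrm{OPT}_\tau$. For $0<\beta<1$, the overhead is

$$\omega_\tau(\beta,\delta)=\sup\left(\frac{\mathrm{OPT}_\tau}{n}-\beta\right).$$

The supremum is over all networks with degrees $d(v)\ge\delta$ and thresholds $t(v)\le\min\{d(v),\beta d(v)+1\}$.

These thresholds include $\lceil\beta d(v)\rceil$ and, for β = 1/2, strict majority. Table 1 shows our results.

**Table 1: Order of the overhead, up to powers of log δ**

| Rounds | β < 1/2 | β = 1/2 | β > 1/2 |
|---|---|---|---|
| τ = 1 | $\delta^{-1/2}$ | $\delta^{-1/2}$ | $\delta^{-1/2}$ |
| 2 ≤ τ ≤ ∞ | $\delta^{-1}$ | between $\delta^{-1}$ and $\delta^{-3/5}$ | $\delta^{-1/2}$ |

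In the progressive model the overhead is $O(1/\delta)$ for every β [1, 19]. The transition is thus caused by the ability of samples to become inactive.

Our contributions are the following:

- We give a two-round algorithm that beats the one-round worst case for every β ≤ 1/2. It assumes nothing about expansion or maximum degree.
- We show that its overhead is optimal up to logarithms for β < 1/2.
- We show that for β > 1/2, additional rounds cannot change the exponent.

For example, consider networks with all degrees at least n/6. If β = 0.49, then βn + O(log²n) labels always suffice. If β = 0.51, then βn + Ω(√n) can be necessary.

**Organization.** Section 2 fixes the model; Section 3 describes the algorithm; Section 4 gives the bounds; Section 5 reviews related work, and Section 6 concludes. The two main proofs are in the appendix.

## 2. MODEL

### 2.1 Non-progressive Diffusion

Let $G=(V,E)$ be an undirected graph on $n$ unlabeled samples. Write $NB(v)$ for the neighbor set of $v$, and assume $d(v)=|NB(v)|\ge\delta\ge 20$. One round replaces the active set $S$ by

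$$F(S)=\{v: |NB(v)\cap S|\ge t(v)\}.$$

The map $F$ is monotone and $F(V)=V$. So $\mathrm{OPT}_\tau=\min\{|S|:F^\tau(S)=V\}$ is non-increasing in τ. A set $S$ is a *source set* for targets $V_T$ if $V_T\subseteq F^\tau(S)$ for all large τ.

Throughout, $L=\ln\delta$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on β. We often use

$$d\,\delta^{-2d/\delta}\le 1/\delta\qquad(d\ge\delta),\tag{1}$$

which follows from $\ln x\le x-1$ with $x=d/\delta$.

### 2.2 One-round Solutions

The following baseline is a standard sampling argument (cf. [10]).

LEMMA 1. *For every β, $\omega_1(\beta,\delta)\le\sqrt{L/\delta}+2/\delta$.*

PROOF. Label each sample independently with probability $\beta+1/\delta+\sqrt{L/\delta}$. If this exceeds 1, label everything. By Hoeffding's inequality, $v$ misses its threshold with probability at most $\delta^{-2d(v)/\delta}$. Label all neighbors of each such $v$. By (1), this adds at most $n/\delta$ labels in expectation. □

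The term $\sqrt{L/\delta}$ pays for lifting every neighborhood above its random fluctuation.

## 3. ALGORITHMS

With two rounds we can avoid that payment. At label density β, a roughly Gaussian fluctuation activates a sample with probability about 1/2. If about half of every neighborhood becomes active and β < 1/2, the second round activates everything.

The obstacle is correlation. When the neighbors of a sample have similar neighborhoods, they succeed or fail together. TwoSS uses feedback to suppress shared fluctuations, while keeping each individual fluctuation either nearly Gaussian or negligible.

Let β ≤ 1/2. The algorithm takes an accuracy $0<\gamma\le\min\{\beta,1/20\}$ and a shift $0\le\lambda\le1/2$. It sets

$$p=\beta+\frac{\lambda}{\sqrt\delta}+\frac2\delta,\qquad \eta=\frac{\gamma^2}{20L},\qquad \nu=\frac{\eta}{4\sqrt L},\qquad K=\left\lceil\frac{C_0L^2}{\gamma^4}\right\rceil,$$

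where $C_0\ge80$ is a sufficiently large absolute constant. We require $K\le\delta$. Note that

$$\beta\le p\le\tfrac34,\qquad \nu\le\eta\le\gamma,\qquad K\ge\max\{L,1/\gamma\},\qquad \nu K\ge\frac{C_0\sqrt L}{80\gamma^2}\ge1.\tag{2}$$

### 3.1 Reserve

We first label a small reserve set, which gives every sample some slack.

LEMMA 2. *In polynomial time we can sample a set $Z$ with $\mathbb E|Z|\le19nK/\delta$ such that the numbers $s_v=|NB(v)\cap Z|$ satisfy*

$$s_v\ge K\quad(v\in V),\qquad \sum_{v\in NB(i)}s_v^{-2}\le\frac{\delta}{K^2}\quad(i\notin Z).$$

PROOF. If $16K\ge\delta$, take $Z=V$. Otherwise include each sample with probability $16K/\delta$. By Chernoff's bound,

$$P(s_v<K)\le e^{-2Kd(v)/\delta}\le\delta^{-2d(v)/\delta}.$$

Add $NB(v)$ whenever $s_v<K$. By (1), the expected size is now at most $17nK/\delta$.

Next, while some $i\notin Z$ violates the second condition, add it to $Z$. The potential $\sum_v1/s_v$ starts at no more than $n/K$. Each addition lowers it by

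$$\sum_{v\in NB(i)}\frac1{s_v(s_v+1)}\ge\frac{\delta}{2K^2}.$$

Hence there are at most $2nK/\delta$ additions. □

### 3.2 Feedback Matrix

Identify $V\setminus Z$ with $\{1,\dots,m\}$, and let $\mathbf a_v\in\{0,1\}^m$ be the indicator of $NB(v)\setminus Z$. Let $B$ be the matrix with rows $\frac{\nu K}{s_v\sqrt\delta}\,\mathbf a_v$, and put $Q=I+B^TB$. Lemma 2 gives $Q_{ii}\le1+\nu^2$.

Let $r_i$ minimize $r^TQr$ over $e_i+\mathrm{span}\{e_j:j>i\}$. The matrix $R$ with columns $r_i$ is lower triangular with unit diagonal. Define

$$w_v=R^T\mathbf a_v,\qquad \sigma_v=\|w_v\|_2 .$$

LEMMA 3. *The following hold.*

*(a) $\|R\|^2\le2$, $\ \sigma_v^2\le2d(v)$, and $\sum_{j<i}R_{ij}^2\le\nu^2$ for every $i$.*

*(b) $\sum_v\langle w_v,z\rangle^2/s_v^2\le2\delta\|z\|^2/(\nu K)^2$ for every $z\in\mathbb R^m$.*

*(c) $\|w_v\|_\infty\le1+\nu\sigma_v$.*

PROOF. By minimality, $r_i$ is $Q$-orthogonal to $e_j$ for all $j>i$, and hence to $r_j$ for all $j>i$. So $R^TQR=\mathrm{diag}(q_i)$, where $1\le q_i\le Q_{ii}$. Therefore

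$$R^TR+(BR)^T(BR)\preceq(1+\nu^2)I.$$

Thus $\|BR\|^2\le2$, which is (b). Also $\|R\|^2\le1+\nu^2$, which gives (a) because each row of $R$ has diagonal entry 1.

For (c), Pythagoras gives $(r_i-e_i)^TQ(r_i-e_i)=Q_{ii}-q_i\le\nu^2$. Since $Q^{-1}=R\,\mathrm{diag}(1/q_i)R^T$, we have $\mathbf a_v^TQ^{-1}\mathbf a_v\le\sigma_v^2$. By Cauchy–Schwarz, $|\langle\mathbf a_v,r_i-e_i\rangle|\le\nu\sigma_v$. The $i$-th entry of $w_v$ is $\langle\mathbf a_v,r_i\rangle$, so (c) follows. □

Part (b) will control correlation, and part (c) will give the normal approximation.

### 3.3 TwoSS

Define the scale and the surplus of a sample by

$$\rho_v=\sigma_v+s_v,\qquad b_v=(1-p)s_v-1+(p-\beta)d(v).$$

Since $p\le3/4$ and $s_v\ge20$,

$$b_v\ge s_v/5+(p-\beta)d(v).\tag{3}$$

Call $v$ *heavy* if $d(v)>\delta^4$, and *light* otherwise.

**Algorithm 1: TwoSS**

```
Input:  G, thresholds t, parameters β, δ, γ, λ
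Output: a set S with F(F(S)) = V

 1  compute Z and R;  S₀ ← Z
 2  for i ← 1 to m do
 3      h_i ← Σ_{j<i} R_ij ξ_j
 4      if |h_i| ≤ η then p_i ← p + h_i
 5      else p_i ← p, and call i faulty
 6      draw U_i uniformly from [0,1];  x_i ← 1[U_i ≤ p_i]
 7      ξ_i ← x_i − p_i;  ζ_i ← 1[U_i ≤ p] − p
 8      if x_i = 1 then add i to S₀
 9  P ← {v : v is heavy, or b_v + <w_v, ζ> ≥ γ ρ_v}
10  S ← S₀
11  foreach v ∈ P \ F(S₀) do add NB(v) to S
12  foreach u with |NB(u) ∩ P| < β d(u) + 1 do
13      foreach v ∈ NB(u) \ P do add NB(v) to S
14  return S
```

The $\xi_i$ are martingale differences, and the $\zeta_i$ are independent variables coupled to them. The set $P$ predicts which samples the first round will activate. Lines 11–13 repair the rare failures. The algorithm uses polynomially many arithmetic operations.

## 4. THEORETICAL ANALYSIS

### 4.1 Correctness

*Theorem 1.* **Correctness.** The output of TwoSS always satisfies $F^2(S)=V$.

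PROOF. Line 11 ensures $P\subseteq F(S)$. If $u$ is not selected in line 12, it therefore has at least $\beta d(u)+1$ neighbors in $F(S)$. If $u$ is selected, line 13 ensures $NB(u)\subseteq F(S)$. In both cases $u\in F^2(S)$. □

### 4.2 Label Overhead

*Theorem 2.* **Lower Bound.** Fix $0<\beta<1$, let δ be sufficiently large, and take $t(v)=\lceil\beta d(v)\rceil$. Each of the following holds on some network with all degrees at least δ.

(a) $\mathrm{OPT}_\infty\ge\beta n+\Omega(n/\delta)$.

(b) $\mathrm{OPT}_1\ge\beta n+\Omega(n/\sqrt\delta)$.

(c) If β > 1/2, every source set for any nonempty target set has size at least $\beta n+\Omega(n/\sqrt\delta)$.

*Theorem 3.* **Upper Bound.** Fix β ≤ 1/2 and let δ be sufficiently large. For suitable γ and λ, on every network with all degrees at least δ, TwoSS satisfies

$$\frac{\mathbb E|S|}{n}\le\beta+\begin{cases}O(L^2/\delta)&\text{if }\beta<1/2,\\[2pt] O(L^{2/5}/\delta^{3/5})&\text{if }\beta=1/2.\end{cases}$$

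Both theorems are proved in the appendix.

COROLLARY 1. ***Phase Transition.*** *As $\delta\to\infty$, $\omega_1(\beta,\delta)=\delta^{-1/2+o(1)}$ for every β. For $2\le\tau\le\infty$,*

$$\omega_\tau(\beta,\delta)=\begin{cases}\delta^{-1+o(1)}&\text{if }\beta<1/2,\\ \delta^{-1/2+o(1)}&\text{if }\beta>1/2,\end{cases}$$

*and $\Omega(1/\delta)\le\omega_\tau(1/2,\delta)\le\delta^{-3/5+o(1)}$. In particular, later rounds improve the exponent if and only if β ≤ 1/2.*

PROOF. Combine Lemma 1 with Theorems 2 and 3, using that $\omega_\tau$ is non-increasing in τ. □

When $V_T=V$, MinSS returns a one-round solution. For β ≤ 1/2, its overhead on the networks of Theorem 2(b) therefore exceeds the expected overhead of TwoSS by a power of δ.

### 4.3 Partial Targets at the Critical Point

The single-target obstruction of Theorem 2(c) disappears at β = 1/2. This follows quickly from a fair-division theorem.

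*Theorem 4.* **Few Targets.** In any graph with $t(v)\le\lceil d(v)/2\rceil$, any ℓ targets have a source set of size at most $\lfloor n/2\rfloor+\ell$.

PROOF. By Goles and Olivos [11], there is a τ with $F^{\tau+2}=F^\tau$. For each target $v$ and each $j\in\{\tau,\tau+1\}$, create a player who values a set $X$ at 1 if $v\in F^j(X)$, and at 0 otherwise. These valuations are monotone.

If $X\cup Y=V$, then $F(X)\cup F(Y)=V$. Hence each player gives value 1 to at least one of $X$ and $V\setminus X$.

Suksompong [15, Theorem 2] proved that for $q$ players with monotone preferences on $n$ items, some set of at most $\lceil(n+q-1)/2\rceil$ items is weakly preferred to its complement by every player. Take $q=2\ell$. Every player values this set at 1, so it is a source set. □

## 5. RELATED WORK

Fazli et al. [8] studied non-progressive source sets under strict majority. For $t(v)\le\beta d(v)$ and maximum degree Δ, Yang et al. [18] proved the bound $\frac{\beta\Delta}{1-\beta+\beta\Delta}n$, which tends to $n$ as Δ grows. Chang [5] defined the number of seeds needed within a given number of rounds, and bounded it on power-law and random graphs. Berger [4] showed that long runs allow constant-size source sets on specially built graphs. Zehmakan [19] gives the progressive bound $\frac{\beta\delta+1}{\delta+1}n$ (see also [1]), and only the trivial upper bound $n$ for the non-progressive process.

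The closest results concern signed domination, which is the one-round strict majority problem with closed neighborhoods. Füredi and Mubayi [10] proved a lower bound of $n/2+\Omega(n/\sqrt\delta)$, and Matoušek [14] proved the matching upper bound. Our proof of Theorem 3 allows $v\in NB(v)$, so it shows that a second round beats this bound in the same setting. Theorem 2(b) uses the same discrepancy obstruction as [10]. The new point in Theorem 2(c) is that the obstruction survives all later rounds.

Our sampling step adapts tools from discrepancy theory. The vectors $r_i$ are Gram–Schmidt walk directions [3] for the ridge matrix used by Harshaw et al. [12]. Sequential coins with linear feedback appear in Alweiss et al. [2], and a central limit theorem for the Gram–Schmidt design appears in [6]. We use these ideas to control the fraction of nonnegative imbalances in each neighborhood.

On dense random graphs, Tran and Vu [17] showed that majority dynamics amplifies a constant initial lead. Jankola et al. [13] study optimized initial states on random regular graphs by the cavity method. Both rely on the randomness of the graph, whereas Theorem 3 holds on every graph.

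## 6. CONCLUSION

We asked whether running a non-progressive diffusion beyond its first round saves labels in the worst case. Below the majority threshold, a second round lowers the overhead from about $\delta^{-1/2}$ to about $\delta^{-1}$, and further rounds do not change the exponent. Above the majority threshold, the exponent never improves.

We have not determined the logarithmic factors, or the exponent at β = 1/2, which lies between 3/5 and 1. Our results concern the diffusion objective, and we make no empirical claim about classification accuracy.

## APPENDIX

### Proof of Theorem 2

PROOF. All our examples are bipartite with positive thresholds. Thus $F(X\cup X')=F(X)\cup F(X')$ when $X$ and $X'$ lie on opposite sides, and the two parts of a source set evolve separately. If either part dies out, then from that time on no sample is active in two consecutive rounds.

**Part (a).** In $K_{d,d}$, each side needs $\lceil\beta d\rceil$ labels. Put $g(d)=\lceil\beta d\rceil-\beta d$. If $g(\delta)<\beta$, then $g(\delta+1)\ge1-\beta$. So one of $d=\delta,\delta+1$ gives overhead at least $\kappa/(\delta+1)$, where $\kappa=\min\{\beta,1-\beta\}$.

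**A sign matrix.** Fix an integer $k\ge1$ and a number $0<\alpha<1$. We claim that there is $c>0$ such that, for all large $m$, some $M\in\{\pm1\}^{m\times m}$ has these properties:

- (i) $\|M\|\le3\sqrt m$.
- (ii) For every $z\in\{-k,\dots,k+1\}^m$, each of $M(z-\beta\mathbf 1)$ and $M^T(z-\beta\mathbf 1)$ has at most $\alpha m$ entries of absolute value at most $c\sqrt m$.

Choose $M$ uniformly at random. Its norm is $(2+o(1))\sqrt m$ with probability tending to 1, which gives (i).

Every entry of $z-\beta\mathbf 1$ has absolute value at least κ. By the Erdős–Littlewood–Offord inequality [7], a randomly signed sum of these entries lies in a given half-open interval of length $2\kappa$ with probability at most $1/\sqrt m$. For large $m$, it therefore lies in $[-c\sqrt m,c\sqrt m]$ with probability at most $2c/\kappa$.

The entries of $M(z-\beta\mathbf 1)$ are independent, and so are those of $M^T(z-\beta\mathbf 1)$. Hence (ii) fails with probability at most

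$$2\,(2k+2)^m\,2^m\,(2c/\kappa)^{\alpha m}.$$

This tends to 0 when $c$ is small enough, which proves the claim.

**The network.** For each $i\le m$, each side contains a class $(i,+1)$ of $k+1$ samples and a class $(i,-1)$ of $k$ samples. Each side thus has $N=(2k+1)m$ samples, and $n=2N$. Join the left class $(i,a)$ completely to the right class $(j,b)$ when $ab=M_{ij}$. All degrees are at least $km$. Take $m=\lceil\delta/k\rceil$, so that $\sqrt m=\Omega(n/\sqrt\delta)$.

For a set $X$ on the left, let $z_i=|X\cap(i,+1)|-|X\cap(i,-1)|$ and $y=M^T(z-\beta\mathbf 1)$. A sample $v$ in the right class $(j,b)$ has $(|X|+b(M^Tz)_j)/2$ neighbors in $X$. The whole left side corresponds to $z=\mathbf 1$. Therefore

$$2\big(|NB(v)\cap X|-\beta d(v)\big)=|X|-\beta N+b\,y_j.\tag{4}$$

The same formula holds with the sides exchanged and $M$ in place of $M^T$.

Suppose $|S|\le\beta n+2c\sqrt m$. Then the part $X$ of $S$ on one of the sides has $|X|\le\beta N+c\sqrt m$. By (ii) and (4), for all but $\alpha m$ indices $j$, one of the opposite classes $(j,\pm1)$ is inactive after the first round.

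**Part (b).** Take $k=1$ and $\alpha=1/2$. The preceding paragraph shows that $F(S)\ne V$.

**Part (c).** Take $\alpha=(\beta-1/2)/4$ and $k=\lceil1/\alpha\rceil$. Then

$$|F(X)|\le(k+1)m+\alpha km\le(1/2+2\alpha)N=(\beta-2\alpha)N.$$

Apply (4) to $F(X)$, with its own vector $y$. A class with index $j$ can be active in the next round only if $|y_j|\ge2\alpha N$. By (i), $\|y\|\le3(k+1)m\le3N$, so at most $9/(4\alpha^2)$ indices qualify.

Hence $|F^2(X)|=O(1)$. For large $m$ this is below every threshold, so $F^3(X)=\emptyset$. Thus $S$ is not a source set for any sample. □

### Proof of Theorem 3

Besides the Azuma–Hoeffding inequality, we use three standard results. Here $C,c>0$ are absolute constants.

- **Freedman [9].** Suppose a martingale starts at 0, its increments are at most $A$ in absolute value, and its conditional variances sum to at most $D$. Then it ends at or below $-x$ with probability at most $\exp(-x^2/(2D+2Ax/3))$.
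- **Berry–Esseen.** For independent centered $X_i$ with total variance $s^2$, the distribution function of $\sum X_i/s$ is within $C\sum\mathbb E|X_i|^3/s^3$ of the standard normal one.
- **Talagrand [16].** If $z$ has independent coordinates in $[-1,1]$ and $f$ is convex and Λ-Lipschitz, then $P(|f(z)-\mathbb Ef(z)|\ge x)\le Ce^{-cx^2/\Lambda^2}$.

PROOF. Condition on $Z$. We bound the size of $S_0$ and then the cost of each repair.

**Step 1: the initial set.** Given the past, $\xi_j$ has mean zero and lies in an interval of length 1. Lemma 3(a) and Azuma–Hoeffding give

$$P(i\text{ is faulty})\le2e^{-2\eta^2/\nu^2}=2\delta^{-32}.\tag{5}$$

By construction,

$$x_i=p+(R\xi)_i-h_i\,\mathbf 1[i\text{ is faulty}].\tag{6}$$

Since $\mathbb Eh_i^2\le\nu^2$, Cauchy–Schwarz and (5) give $\mathbb Ex_i\le p+1/\delta$. Thus

$$\mathbb E|S_0|\le|Z|+(p+1/\delta)n.\tag{7}$$

Summing (6) over $NB(v)\setminus Z$ gives

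$$|NB(v)\cap S_0|-\beta d(v)-1=b_v+\langle w_v,\xi\rangle-\sum_{\text{faulty }i\in NB(v)}h_i.\tag{8}$$

If the right side is nonnegative, then $v\in F(S_0)$.

**Step 2: light samples in line 11.** Given the past, $\xi_i-\zeta_i$ is, up to sign, a centered Bernoulli variable with parameter $|p_i-p|\le\eta$. So $\langle w_v,\xi-\zeta\rangle$ is a martingale sum whose conditional variances total at most $\eta\rho_v^2$. By Lemma 3(c) and $\nu s_v\ge\nu K\ge1$, its increments are at most $\nu\rho_v$. Freedman's inequality gives

$$P\big(\langle w_v,\xi-\zeta\rangle\le-\gamma\rho_v\big)\le e^{-\gamma^2/(4\eta)}=\delta^{-5}.$$

By (8), a light $v$ can lie in $P\setminus F(S_0)$ only if this event occurs or $v$ has a faulty neighbor. Its expected cost in line 11 is therefore at most $\delta^4(\delta^{-5}+2\delta^{-28})=O(1/\delta)$.

**Step 3: heavy samples in line 11.** Let $d=d(v)>\delta^4$, and define

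$$\psi(z)=-\langle w_v,z\rangle+2\sum_{i\in NB(v)\setminus Z}\big(((R-I)z)_i-\eta/2\big)_+ .$$

This function is convex, and it is $7\sqrt d$-Lipschitz by Lemma 3(a). We have $h_i=((R-I)\xi)_i$ and $h\,\mathbf 1[|h|>\eta]\le2(h-\eta/2)_+$. So the right side of (8) is at least $b_v-\psi(\xi)$. By (3), $v\notin F(S_0)$ implies $\psi(\xi)>2d/\delta$.

We compare ξ with independent signs by a standard coupling. Given ξ, draw independent signs $\varepsilon_i\in\{\pm1\}$ with means $\xi_i$. For every nonempty index set $I$,

$$\mathbb E\prod_{i\in I}\varepsilon_i=\mathbb E\prod_{i\in I}\xi_i=0.$$

Hence ε is uniform on $\{\pm1\}^m$, and $\mathbb E[\varepsilon\mid\xi]=\xi$.

Each $((R-I)\varepsilon)_i$ has second moment at most $\nu^2$, and exceeds $\eta/2$ with probability at most $e^{-\eta^2/(8\nu^2)}=\delta^{-2}$. By Cauchy–Schwarz, $\mu:=\mathbb E\psi(\varepsilon)\le2d\nu/\delta\le d/\delta$. Jensen's and Talagrand's inequalities now give

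$$\mathbb E(\psi(\xi)-\mu)_+^8\le\mathbb E(\psi(\varepsilon)-\mu)_+^8=O(d^4).$$

By Markov's inequality, $P(v\notin F(S_0))=O(\delta^8/d^4)$. The expected cost of $v$ is $O(\delta^8/d^3)=O(1/\delta)$.

**Step 4: a light sample is predicted active about half the time or more.** Put $Y_v=(b_v+\langle w_v,\zeta\rangle)/\rho_v$. We claim that, for some $C_1$ depending only on β,

$$P(Y_v\ge2\gamma)\ge\tfrac12+\tfrac\lambda3-C_1\gamma.\tag{9}$$

By (3) and $\gamma\le1/20$, the event $Y_v\ge2\gamma$ holds whenever

$$\langle w_v,\zeta\rangle\ge2\gamma\sigma_v-\frac{s_v}{10}-\frac{\lambda d(v)}{\sqrt\delta}.\tag{10}$$

The left side has mean zero and variance $p(1-p)\sigma_v^2$.

If $\sigma_v\le s_v/20$, the right side of (10) is at most $-s_v/20$. Chebyshev's inequality gives probability at least 3/4, which implies (9).

Otherwise $\sigma_v>K/20$. By Lemma 3(c) and (2), the Berry–Esseen error is

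$$O(\|w_v\|_\infty/\sigma_v)=O(1/K+\nu)=O(\gamma).$$

Since $\sigma_v\le\sqrt{2d(v)}$ and $d(v)\ge\delta$, the right side of (10) is at most $O(\gamma)-\lambda$ standard deviations. A standard normal variable exceeds $-\lambda$ with probability at least $1/2+\lambda/3$. This proves (9).

**Step 5: lines 12–13.** Assume

$$\tfrac12-\beta+\tfrac\lambda3\ge(C_1+3)\gamma.\tag{11}$$

Fix a sample $u$. For $\theta\in\{\gamma,2\gamma\}$, define

$$\Phi_\theta(\zeta)=\frac1{d(u)}\sum_{\text{light }v\in NB(u)}(Y_v-\theta)_+ .$$

Both functions are convex in ζ. By Cauchy–Schwarz, $\rho_v\ge s_v$ and Lemma 3(b), they are Λ-Lipschitz with

$$\Lambda^2=\frac{2\delta}{d(u)(\nu K)^2}.$$

By (2), $\gamma^4/\Lambda^2\ge C_0^2L\,d(u)/(12800\,\delta)$. Take $C_0$ large enough. Talagrand's inequality then shows that both functions are within $\gamma^2$ of their means, except with probability $O(\delta^{-6d(u)/\delta})$.

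For every real $y$,

$$\mathbf 1[y\ge2\gamma]\le\frac{(y-\gamma)_+-(y-2\gamma)_+}{\gamma}\le\mathbf 1[y\ge\gamma].$$

Also, every heavy sample lies in $P$. So outside the exceptional event, (9) and (11) give

$$\frac{|NB(u)\cap P|}{d(u)}\ge\tfrac12+\tfrac\lambda3-(C_1+2)\gamma\ge\beta+\gamma\ge\beta+\frac1{d(u)}.$$

The last inequality uses $d(u)\ge K\ge1/\gamma$.

Thus line 12 selects $u$ with probability $O(\delta^{-6d(u)/\delta})$. All samples outside $P$ are light, so repairing $u$ costs at most $d(u)\delta^4$ labels. By (1), the expected cost is $O(1/\delta)$.

**Step 6: choice of parameters.** Add the repair costs to (7) and average over $Z$. Under (11),

$$\frac{\mathbb E|S|}{n}\le\beta+\frac{\lambda}{\sqrt\delta}+O\!\left(\frac{L^2}{\gamma^4\delta}\right).$$

If β < 1/2, take $\lambda=0$ and a constant γ small enough to satisfy (11). The overhead is $O(L^2/\delta)$.

If β = 1/2, take $\gamma=L^{2/5}\delta^{-1/10}$ and $\lambda=3(C_1+3)\gamma$. Both error terms are $O(L^{2/5}\delta^{-3/5})$.

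In either case, the requirements on γ, λ and $K$ in Section 3 hold for all large δ. □
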